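# The Price of Equality Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Monfroy showed how to solve constraint satisfaction problems built out of predefined finite constraints by combining labeling with either equality rules or membership rules. Equality rules are cheaper to generate but prune less. We ask how much additional search they cause.

For a fixed finite set of predefined constraints, we define the *price* of equality rules as the largest ratio, over problems with $n$ variables, between the sizes of the smallest complete labeling trees for the two types of rules. Initial domains may be restricted arbitrarily, and no learning is used. We prove that the price is either at most $2^{2^{O(\sqrt{\log n})}}$ or at least $2^{\Omega(n/\log^{17}n)}$. The second case occurs exactly when the constraints define an acyclic gadget that we call an *opaque gate*, and this is decidable.

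Kleene's three valued logic and the multiplication of signs fall in the second case. In the first case the price can still be superpolynomial, already for one ternary constraint over three values.

## 1 Introduction

### 1.1 Background

In the approach of Apt and Monfroy [3], one starts with a finite inventory $\mathcal{BASE}$ of explicitly given constraints and compiles it into rules. A constraint satisfaction problem (CSP) based on this inventory is then solved by alternating rule applications with labeling. Two types of rules are available: the *equality rules*
$$x_1=s_1,\dots,x_m=s_m\to y\neq a$$
and the *membership rules*
$$x_1\in S_1,\dots,x_m\in S_m\to y\neq a.$$

The first type enforces *rule consistency* and the second enforces arc consistency. These notions coincide when the predefined domains have at most two elements, but not in general. On the other hand, the equality rules are much easier to obtain. For Allen's temporal constraint they were generated in [3] in about half a minute, while a day did not suffice for the membership rules.

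That paper ends with the suggestion that rule consistency could replace arc consistency during search. We determine here, for every $\mathcal{BASE}$, whether this replacement can be nearly exponentially costly.

### 1.2 Overview of Our Approach

To compare the rules rather than labeling heuristics, we give each type of rules its best possible search tree. We prove that the worst-case ratio of the tree sizes is either $2^{n^{o(1)}}$ or $2^{n^{1-o(1)}}$. For example, no $\mathcal{BASE}$ yields the ratio $2^{\Theta(\sqrt n)}$.

The two cases are separated by the existence of an opaque gate. Informally, this is an acyclic CSP that passes on the information "if $x,y\in T$, then $z\in T$" without ever fixing a variable.

Both halves of the proof use a game. When there is no opaque gate, we first fix the variables that strongly influence the propagation. We then split the remaining derivation into a bounded number of layers, each of which can be searched cheaply. When there is an opaque gate, we use it to encode a triangular system of parity equations. The membership rules refute this system without search, while the equality rules need a nearly exponential tree.

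### 1.3 Organization of the Paper

In Section 2 we define the price and the game. In Section 3 we introduce opaque gates and state the main theorem. Sections 4 and 5 establish the upper bound, and Section 6 the lower bound. In Section 7 we apply the theorem to specific constraints. Section 8 discusses related work and Section 9 concludes.

## 2 Computing with Rules and Labeling

We fix a finite set $\mathcal{BASE}$ of constraints of arity at most $\kappa$, over a set of $d$ values. Constants in asymptotic notation may depend on $\mathcal{BASE}$. Logarithms are binary.

A CSP is *based on* $\mathcal{BASE}$ if each of its constraints has the form $R(x_1,\dots,x_k)$, where $R$ is in $\mathcal{BASE}$, the variables are distinct, and each domain $D_{x_i}$ is a subset of the corresponding domain of $R$. The rules attached to such a constraint are those valid for $R$, that is, true of all its tuples.

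An equality rule applies when $D_{x_i}=\{s_i\}$ for all its premises, and a membership rule applies when $D_{x_i}\subseteq S_i$ for all its premises. An application removes $a$ from $D_y$. We write $\mathcal P[x=a]$ for $\mathcal P$ with $D_x$ reduced to $\{a\}$.

A CSP is *failed* if some domain is empty, or if some constraint has only singleton domains and is violated. It is *refuted* if the membership rules produce an empty domain.

**Definition 2.1.** At each node of a *search tree*, the current CSP is closed under the chosen rules. The node is a leaf if the result is failed or has only singleton domains. Otherwise some variable with at least two values is *labeled*, which gives one child for each value.

We denote by $\mathrm{size}_{eq}(\mathcal P)$, $\mathrm{size}_{mem}(\mathcal P)$ and $\mathrm{size}_0(\mathcal P)$ the least number of leaves when we use all valid equality rules, all valid membership rules, and no rules, respectively. The *price of equality rules* is
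$$\mathrm{price}(n):=\max_{\mathcal P}\frac{\mathrm{size}_{eq}(\mathcal P)}{\mathrm{size}_{mem}(\mathcal P)},$$
where $\mathcal P$ ranges over the CSP's based on $\mathcal{BASE}$ with at most $n$ variables. □

A given tree can always be followed with more pruning, so $\mathrm{size}_{mem}\le \mathrm{size}_{eq}\le \mathrm{size}_0$. Let $\mathrm{hard}(n)$ be the largest $\mathrm{size}_0(\mathcal P)$ of a refuted $\mathcal P$ with at most $n$ variables.

**Lemma 2.2.** $\mathrm{hard}(n)/(3nd^{\kappa+1})\le \mathrm{price}(n)\le 3nd\cdot\mathrm{hard}(n)$.

*Proof.* We turn a search tree with $t$ leaves, and hence fewer than $2t$ nodes, into one that uses no rules. We follow its computations and label a variable whenever the tree does so, or whenever the rules make its domain a singleton.

A *side branch* arises for each value of the labeled variable that the rules had removed. We also count as a side branch the situation in which a rule removes the only value of a variable. There are at most $2tnd$ side branches and at most $t$ other leaves.

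For equality rules, the premise variables of the responsible rule are already fixed in a side branch. Labeling the rest of its constraint gives at most $d^\kappa$ leaves, all failed. So $\mathrm{size}_0\le 3nd^{\kappa+1}\mathrm{size}_{eq}$. The first inequality follows, since $\mathrm{size}_{mem}=1$ for a refuted CSP.

For membership rules, the CSP in a side branch is refuted by replaying the earlier rule applications. So $\mathrm{size}_0\le 3nd\cdot\mathrm{hard}(n)\cdot\mathrm{size}_{mem}$, which gives the second inequality. □

We estimate $\mathrm{hard}(n)$ using the game of Pudlák and Impagliazzo [18].

**Definition 2.3.** The game is played on an inconsistent CSP until it is failed. In each round Prover asks about a new variable. Delayer either *picks* a value from its domain, or *offers* two values and scores a point, after which Prover chooses one of them. The domain is reduced to the resulting value. The *rank* of the CSP is Delayer's score when she maximizes it and he minimizes it. □

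Shrinking domains does not increase the rank. The next bounds are standard, see [11, 18].

**Lemma 2.4.** If an inconsistent $\mathcal P$ has $n$ variables and rank $r$, then $2^r\le \mathrm{size}_0(\mathcal P)\le(1+dn)^r$.

*Proof.* For the first bound, Prover follows a smallest tree and always chooses the smaller of two offered subtrees.

For the second, consider his optimal first question. All answers leave rank at most $r$, and all but one leave rank at most $r-1$. Now use induction on the number of non-singleton domains and the inequality $A^r+dA^{r-1}\le(A+d)^r$. □

We shall twice let Prover *imitate* on $\mathcal P$ his strategy for a CSP $\mathcal Q$ whose variables are copies of variables of $\mathcal P$. He asks about the original instead of the copy, and treats an already fixed value as a pick. He begins with the copies that have singleton domains in $\mathcal Q$. This works until a value outside the domain of the copy is picked or offered.

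## 3 Opaque Gates

A CSP is *acyclic* if its variable–constraint incidence graph is a forest. The membership rules enforce arc consistency [3]. So on a consistent acyclic CSP they leave exactly the values that occur in solutions.

**Definition 3.1.** An *opaque gate* is an acyclic CSP $G(x,y,z)$ based on $\mathcal{BASE}$ with three distinguished variables. These have a common domain $T\cup\{\bot\}$, where $|T|\ge2$ and $\bot\notin T$, and the following hold.

1. No solution has $x,y\in T$ and $z=\bot$.
2. Every triple in $T\times T\times T$, in $\{\bot\}\times T\times\{\bot\}$ and in $T\times\{\bot\}\times\{\bot\}$ extends to a solution.
3. Every variable with a non-singleton domain takes at least two values in the solutions with $x,y,z\in T$. □

**Example 3.2.** In Kleene's three valued logic, $a\equiv b$ is $\mathsf u$ if one of $a,b$ is $\mathsf u$, and is classical otherwise. Take $T=\{\mathsf t,\mathsf f\}$ and $\bot=\mathsf u$. The constraints $(x\equiv y)=p$ and $(p\equiv w)=z$, with $D_w=T$, form an opaque gate. □

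We can now state our main result.

**Theorem 3.3.** Let $\mathcal{BASE}$ be a finite set of finite constraints.

(i) If it has no opaque gate, then $\mathrm{price}(n)\le 2^{2^{O(\sqrt{\log n})}}$.

(ii) If it has an opaque gate, then $\mathrm{price}(n)\ge 2^{\Omega(n/\log^{17}n)}$.

(iii) It is decidable, given $\mathcal{BASE}$, which case holds.

*Proof of (iii).* An acyclic CSP is a finite forest with labels from a finite set, namely domains, constraint names and argument positions. An assignment is a partition of its variables into $d$ sets. So for each of the finitely many pairs $(T,\bot)$, Definition 3.1 is a monadic second-order sentence. Satisfiability of such sentences over finite labeled forests is decidable [10, 19]. □

## 4 Circuits

We first put refutations in a convenient form.

**Definition 4.1.** A *circuit* is a CSP with linearly ordered variables. Each variable $v$ either is a *source* or has one *definition*
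$$R(x_1,\dots,x_k)\wedge v=x_o,$$
where $R$ is in $\mathcal{BASE}$, $o\in[1..k]$, and the *inputs* $x_l$ are earlier variables, not necessarily distinct. The definitions are the only constraints.

A *tuple for $v$* is a $t\in R\cap\prod_l D_{x_l}$ whose *output* $t_o$ lies in $D_v$.

We define the set $S_v$ of *true* values inductively. For a source, $S_v:=D_v$. Otherwise $S_v$ is the set of outputs of the *true tuples* for $v$, which are those in $\prod_l S_{x_l}$. The other values in $D_v$ are *false*. The circuit is *failing* if some $S_v$ is empty. □

Solutions use only true values, so a failing circuit is inconsistent. Let $\rho(N)$ be the largest rank of a failing circuit with at most $N$ variables, with $\rho(N)=0$ for $N<1$.

**Note 4.2.** A refuted CSP with $n$ variables has rank at most $\rho((d+1)n)$.

*Proof.* Take its variables as sources. The refutation makes at most $dn$ removals. For each removal from some $D_y$, add a new copy of $y$ with the original domain. Define it by the responsible constraint, applied to the latest copies, with the output at the position of $y$.

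By induction, the true values of each latest copy lie in the current domain of its original. So the circuit is failing, and Prover can imitate his strategy for it. □

The next lemma removes the variables of large influence.

**Lemma 4.3.** Let $\mathcal P_0$ be a failing circuit with at most $N$ variables, and let $M>0$. By shrinking domains we can obtain a circuit $\mathcal P$ with $\mathrm{rank}(\mathcal P_0)\le \mathrm{rank}(\mathcal P)+dN/M$ that is failed or has the following property.

$(*)$ Every $u$ with $|D_u|\ge2$ has a set $A_u$ of two values $b$ such that passing to $\mathcal P[u=b]$ changes fewer than $M$ of the sets $S_w$.

*Proof.* Let $\Phi:=\sum_w|S_w|\le dN$. Choose $\mathcal P$ to maximize $\mathrm{rank}-\Phi/M$ and, subject to this, to minimize the total size of the domains. The inequality is then immediate.

Suppose that $\mathcal P$ is not failed and $|D_u|\ge2$. Each $\mathcal P[u=b]$ has a strictly smaller objective and no larger $\Phi$, so it has a smaller rank. Since Prover may ask about $u$, two values $b$ lower the rank by exactly one. Each of them lowers $\Phi$ by less than $M$. □

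Until the proof of Theorem 3.3(i), fix a circuit $\mathcal P$ that satisfies $(*)$ and is not failed. Let $v_0$ be its first variable with no true value. Unless stated otherwise, we consider only the variables before $v_0$.

A *path* is a sequence of variables, each an input of the next at a specified position. For a path $\pi$ from $u$ to $w$, let $\pi(I)\subseteq S_w$ be the set of values reachable from $I\cap S_u$ along $\pi$ through true tuples. Allowing paths of length zero, put
$$\mathcal I_w:=\{\pi(\{b\})\mid \pi\text{ is a path from some }u\text{ to }w,\ |D_u|\ge2,\ b\in A_u\}.$$

**Note 4.4.** For each $w$ there is a set $Z_w$ of fewer than $2^dM$ variables with the following property. If $\pi$ is a path from $w$ to $w'$ and $I\in\mathcal I_w$, then $\pi(I)\in\mathcal I_{w'}$. If moreover $w'\notin Z_w$, then $\pi(I)=S_{w'}$.

*Proof.* The first claim follows by concatenating paths.

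For each $I\in\mathcal I_w$ fix a witness $u,b,\pi_0$, and put in $Z_w$ all variables whose true values change in $\mathcal P[u=b]$. If $w'\notin Z_w$, then every value in $S_{w'}$ is still true in $\mathcal P[u=b]$. Tracing its supporting true tuples back along $\pi$ and $\pi_0$, we arrive at the value $b$ of $u$. □

Next, we describe how false values depend on each other.

**Definition 4.5.**

- A *state* is a pair $(v,F)$ with $\emptyset\ne F\subseteq D_v-S_v$. Its *type* is $(S_v,F,\mathcal I_v)$.
- A *safe box* for $(v,F)$ is a sequence $B=B_1,\dots,B_k$ with $S_{x_l}\subseteq B_l\subseteq D_{x_l}$, such that no tuple for $v$ in $\prod_l B_l$ has its output in $F$.
- For a safe box $B$, let $F_i(B)$ be the set of components $t_i$ of those tuples $t$ for $v$ that have their output in $F$ and satisfy $t_l\in B_l$ for all $l\ne i$. This set is disjoint from $B_i$. If it is non-empty, we speak of a *step* from the state $(x_i,F_i(B))$ to $(v,F)$.
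- A *fork* consists of two steps to the same state, with the same box $B$, at positions $i\ne j$ such that $B_i=S_{x_i}$ and $B_j=S_{x_j}$. □

The steps induce a directed graph on the types. We call its strongly connected components simply *components*. Their number is bounded by a constant $c$ that depends only on $d$.

A component is *forking* if it contains the types of all three states of some fork. It is *absorbing* if it contains the types of two states $(w,F)$ and $(w',F')$ such that a sequence of steps leads from the first to the second and $w'\notin Z_w$.

## 5 The Upper Bound

**Lemma 5.1.** If some component is both forking and absorbing, then $\mathcal{BASE}$ has an opaque gate.

*Proof.* We proceed in four stages.

*Assemblies.* With a step or a fork to $(v,F)$, with box $B$, we associate a *piece*. This is a copy of the definition of $v$ on $k+1$ distinct new variables, with the following domains.

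- The copy of $v$ is the *exit*, with domain $S_v\cup F$.
- Each position $i$ used by the step or fork is an *entry*, with domain $S_{x_i}\cup F_i(B)$.
- Every other position $l$ has domain $B_l$.

Copies inherit the true values of their originals, and the exit and entries inherit the types of their states.

An *assembly* is a tree of pieces, obtained by identifying exits with entries of the same type. Its entries and its exit are those left unidentified. A solution is *true* if all its values are true. Induction on the number of pieces gives the following properties.

(a) In a solution whose entries are all true, the exit is true. This holds because the boxes are safe.

(b) Every true value of the exit extends to a true solution.

(c) Every false value of an entry extends to a solution in which the exit is false and the other entries are true. At a fork this uses the condition $B_j=S_{x_j}$, together with (b).

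(d) Every variable $u$ with a non-singleton domain has two values $b$ such that the exit values of the true solutions with $u=b$ form a member of the exit's family $\mathcal I$. To see this, take $b\in A_u$, apply Note 4.4 piece by piece, and complete the other branches by (b).

*A mixing chain.* Let $\tau=(S,F,\mathcal I)$ be the type at the start of the absorbing sequence of steps. Continuing this sequence within the component, we get an assembly $W$ with one entry, whose entry and exit both have type $\tau$. Write $W(I)$ for the set of exit values of its true solutions with entry in $I$. By Note 4.4 and (b),
$$W(S)=S\quad\text{and}\quad W(I)=S\ \text{ for all }I\in\mathcal I.$$
In particular $\emptyset\notin\mathcal I$. The variable of a state has at least two values, so the path of length zero shows that $\mathcal I$ contains two singletons $\{a\}$ and $\{a'\}$.

Put $T:=\{e\in S\mid W^3(\{e\})=S\}$. Then $a,a'\in T$. Further, every $I\in\mathcal I$ contains an element $e_I$ with $a\in W(\{e_I\})$. This element satisfies $W^2(\{e_I\})=S$, and so lies in $T$.

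*A gate with several false values.* Take a fork in the component, and extend its entries and its exit by chains of steps until all three have type $\tau$. Put three copies of $W$ in front of each entry. Restrict the resulting entries $x,y$ and the exit $z$ to $T\cup F$, and call this CSP $Y$.

By (a), $x,y\in T$ implies $z\in T$. By (b) and the definition of $T$, all triples in $T^3$ extend to solutions. Likewise, (c) gives maps $\alpha,\beta:F\to F$ such that $(g,t,\alpha(g))$ and $(t,g,\beta(g))$ extend to solutions for all $g\in F$ and $t\in T$.

We check condition 3 of Definition 3.1 for a variable $u$ of $Y$ with a non-singleton domain.

*Case 1.* $u$ lies outside the two leading copies of $W$. For each of the two values $b$ given by (d), there is a true solution with $u=b$ and $z\in T$, because $T$ meets every member of $\mathcal I$. Since $W(\{a\})=S$, we can change this solution on the leading copies so that $x=y=a$.

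*Case 2.* $u$ lies in a leading copy. Apply (d) to this copy alone. For each of the two values $b$, we get a true solution of the copy with $u=b$ and with exit value $e_I$ for some $I\in\mathcal I$. As $W^2(\{e_I\})=S$, its entry value lies in $T$, and it extends to a solution of $Y$ with $x,y,z\in T$.

*One false value.* Consider the graph on $F$ with edges $g\to\alpha(g)$ and $g\to\beta(g)$. Choose $\bot$ in a strongly connected component with no outgoing edges. If $2^m>|F|$, then two different words of length $m$ in $\alpha,\beta$ send $\bot$ to the same element. Appending a word that leads back to $\bot$, we obtain two different words of equal length that both fix $\bot$.

Arrange copies of $Y$ in a complete binary tree whose depth is this length. Let $x,y$ be the leaves corresponding to the two words, and let $z$ be the root. Restrict $x,y,z$ to $T\cup\{\bot\}$ and the other leaves to $T$. Conditions 1–3 now follow from the properties of $Y$.

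Finally, merge each defined variable with the input to which it is equated, and delete the values that occur in no solution. This yields an acyclic CSP based on $\mathcal{BASE}$ and preserves conditions 1–3. The variables $x,y,z$ remain distinct by condition 2. □

For a state $s=(v,F)$, put $\mathrm{cost}(s):=\max_{f\in F}\mathrm{rank}(\mathcal P[v=f])$. We say that $s$ is *hit* once $v$ has received a value in $F$. From then on, Prover need concede at most $\mathrm{cost}(s)$ further points.

**Lemma 5.2.** Let $K$ be a component. Suppose that $H\ge0$ bounds the cost of every state that has its type outside $K$ and has a step to a state with type in $K$. Let $Q:=\sqrt{8^dMN}$, and let $s$ have its type in $K$.

(i) If $K$ is not forking, then $\mathrm{cost}(s)\le H+\lceil\log N\rceil+\kappa$.

(ii) If $K$ is not absorbing, then $\mathrm{cost}(s)\le H+2\rho((\kappa+1)Q)+2$.

*Proof.* We first give each state $(v,F)$ a *cover*. Start with the safe box $B_l=S_{x_l}$ and process the positions one at a time. At position $i$, put $F_i:=F_i(B)$ and enlarge $B_i$ to $D_{x_i}-F_i$. The box remains safe.

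The cover consists of the states $(x_i,F_i)$ with $F_i\neq\emptyset$. Each of them has a step to $(v,F)$. Since the final box is safe, every tuple with output in $F$ hits a member of the cover.

(i) Among any two unprocessed positions, at most one currently yields a state with type in $K$, since otherwise we would have a fork. So we can choose the order so that each cover has at most one member with type in $K$.

Following these members from $s$ gives a sequence $s=s_0,s_1,\dots,s_m$ with $m<N$. By binary search, Prover finds a $j$ such that $s_j$ is hit, and either $j=m$ or $s_{j+1}$ has been asked about and is not hit. He then asks about the inputs of the variable of $s_j$. Either its definition is violated, or a member of the cover with type outside $K$ is hit.

(ii) Let $X$ be a set of states containing $s=(v,F)$. Let $H'\ge 0$ bound the costs of the states outside $X$ that occur in the covers of members of $X$. We claim that
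$$\mathrm{cost}(s)\le\rho((\kappa+1)|X|)+1+H'.\tag{1}$$

Fix $f\in F$. Form a circuit with one variable for each state in $X$, copying the domain and the definition of that state's variable. Its $l$-th input is the variable of $(x_l,F_l)$ if this state is in $X$, and otherwise is a new source with domain $D_{x_l}-F_l$.

By induction, the variable of a state $(v',F')$ has no true value in $F'$. So restricting the variable of $s$ to $\{f\}$ makes the circuit failing. Prover imitates his strategy for it on $\mathcal P[v=f]$. If a value outside the domain of a new source is picked or offered, he takes it, and thereby hits a state of cost at most $H'$. This proves (1).

Among the states with type in $K$, say that $s'$ is *below* $s''$ if a possibly empty sequence of steps leads from $s'$ to $s''$. Since $K$ is not absorbing, a state with variable $w$ is below at most $2^d|Z_w|\le4^dM$ states. There are at most $2^dN$ states, so there are at most $Q^2$ such pairs.

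Call a state *small* if at most $Q$ states are below it, and *large* otherwise. There are at most $Q$ large states. For a small $s$, apply (1) to the set of states below it, with $H'=H$. For a large $s$, apply (1) to the set of all large states, using for $H'$ the bound just obtained. □

*Proof of Theorem 3.3(i).* By Lemma 5.1, every component satisfies the hypothesis of (i) or (ii) of Lemma 5.2. We apply that lemma to the components in topological order, which bounds the costs of all states.

Prover starts by asking about $v_0$ and its inputs. Since there is no true tuple for $v_0$, either its definition is violated or some state is hit. Together with Lemma 4.3 this gives, for every $M>0$,
$$\rho(N)\le \frac{dN}{M}+\kappa+1+c\,\Bigl(2\rho\bigl((\kappa+1)\sqrt{8^dMN}\bigr)+\log N+\kappa+3\Bigr).$$

For $\lambda\ge2$ take $M:=N/(8^d(\kappa+1)^2\lambda^2)$. Then, for a constant $C$,
$$\rho(N)\le C\bigl(\lambda^2+\log N+\rho(N/\lambda)\bigr).$$
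Fix $\lambda:=2^{\sqrt{\log N}}$ and iterate this inequality $\lfloor\sqrt{\log N}\rfloor+1$ times. We get $\rho(N)\le2^{O(\sqrt{\log N})}$. Note 4.2 and Lemmas 2.4 and 2.2 complete the proof. □

## 6 The Lower Bound

An opaque gate need not allow a false input together with a true output, as the Horn clauses used in pebbling arguments do. However, it can always be made to allow all parity patterns.

**Lemma 6.1.** If $\mathcal{BASE}$ has an opaque gate, then it has one in which every triple with an even number of $\bot$'s extends to a solution.

*Proof.* A *wire* is an acyclic CSP with an input and an output, both over $T\cup\{\bot\}$, that excludes $T\times\{\bot\}$, allows $T\times T$ and $(\bot,\bot)$, and satisfies the analogue of condition 3. Restricting one input of an opaque gate $G$ to $T$ gives a wire. Attaching a wire to an input or to the output of $G$ gives an opaque gate.

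Only the triples $(\bot,\bot,t)$ with $t\in T$ have to be added. If $G$ allows one of them, attach a wire to its output.

Otherwise we find a wire that allows the input $\bot$ with some output in $T$, and attach it to both inputs of $G$. If $G$ has a solution with $z\in T$ and exactly one input equal to $\bot$, we get such a wire by restricting the other input to $T$. If it has none, then $z\in T$ forces $x,y\in T$. In that case $G$ itself, with input $z$ and output $x$, is such a wire. □

Fix such a gate $G$.

### 6.1 A Triangular System

Let $h$ be large, and put
$$\eta:=\frac1{48(h+2)},\qquad \Delta:=\frac{4(h+2)}\eta,\qquad m:=\frac{12\Delta}\eta,\qquad L:=6(h+4)\Delta.$$

List the nodes of the complete binary tree of height $h$ in preorder. Let $n_a$ be the size of the subtree of a node $a$. We give $a$ a *layer* $\Lambda_a$ of $mn_a$ *unknowns*. The total number of unknowns is $N\le m(h+1)2^{h+1}$.

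The unknowns in $\Lambda_a$ *read* the children of $a$, and the right siblings of $a$ and of its ancestors. These are at most $h+1$ nodes, and their subtrees partition the nodes after $a$ into intervals. A node $b$ is read only from its parent and from the subtree of its left sibling. So it has at most $(h+4)|\Lambda_b|$ readers.

For each reader $v$ of $b$ we shall choose a set $\Gamma_b(v)\subseteq\Lambda_b$ of size $\Delta$. The equation of $v$, over the two-element field, is
$$E_v:\qquad v=\sum_{b\text{ read by }v}\ \sum_{u\in\Gamma_b(v)}u .$$
It contains at most $L$ unknowns.

**Lemma 6.2.** The sets $\Gamma_b(v)$ can be chosen so that each unknown occurs in at most $L$ equations, and so that $|\bigcup_{v\in V}\Gamma_b(v)|\ge(1-\eta)\Delta|V|$ for every node $b$ and every set $V$ of at most $2n_b$ readers of $b$.

*Proof.* Split $\Lambda_b$ into $\Delta$ parts of size $12n_b/\eta$. Let each reader choose one element of each part, uniformly and independently.

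For $|V|=s\le2n_b$, each choice made by a member of $V$ repeats an earlier one with conditional probability at most $\eta/6$. So at least $\eta\Delta s$ repetitions occur with probability at most $(e/6)^{\eta\Delta s}\le2^{-4(h+2)s}$. For large $h$ there are at most $N^{s+1}\le2^{3hs}$ pairs $(b,V)$ with $|V|=s$.

Each unknown is chosen at most $L/6$ times in expectation. By the Chernoff bound, it is chosen $L$ or more times with probability at most $2^{-L}$. All these failure probabilities sum to less than one. □

Let $U$ be a set of unknowns. The *load* $\ell_b(U)$ is the number of members of $U$ that lie in $\Lambda_b$ or read $b$. Thus
$$\sum_b\ell_b(U)\le(h+2)|U|.\tag{2}$$
The node $b$ is *light* for $U$ if $\ell_b(U)\le n_b$, and *heavy* otherwise. A reader $v$ of $b$ is *crowded at $b$ by $U$* if more than $\Delta/4$ elements of $\Gamma_b(v)$ occur in the equations $E_u$ with $u\in U-\{v\}$.

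**Lemma 6.3.** If $b$ is light for $U$, then at most $\ell_b(U)/(2(h+2))$ unknowns are crowded at $b$ by $U$.

*Proof.* Write $\ell:=\ell_b(U)$. Let $C$ be a set of at most $n_b$ crowded unknowns, and let $V$ consist of $C$ and the readers of $b$ in $U$.

By Lemma 6.2, the elements that lie in two or more of the sets $\Gamma_b(v)$, $v\in V$, account for at most $2\eta\Delta|V|$ incidences. Any other element that contributes to crowding lies in $U\cap\Lambda_b$ and contributes once. Hence
$$\Delta|C|/4\le2\eta\Delta(\ell+|C|)+\ell.$$
As $1/\Delta\le\eta\le1/16$, we get $|C|\le24\eta\ell=\ell/(2(h+2))$. This is less than $n_b$, so it bounds the number of all crowded unknowns. □

By (2), at most $|U|/2$ unknowns are crowded by $U$ at light nodes. In particular, no unknown is crowded by a singleton.

### 6.2 The CSP and Delayer's Strategy

We turn each unknown into a variable with domain $T\cup\{\bot\}$, except that one unknown $v_*$ of the root layer gets the domain $\{\bot\}$. The *status* of a value is $1$ for $\bot$ and $0$ for the elements of $T$.

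An equation $v=u_1+\dots+u_r$ is represented by the gates
$$G(p_0,u_1,p_1),\ \dots,\ G(p_{r-1},u_r,p_r),\ G(p_r,p',v).$$
Here $p_0,\dots,p_r,p'$ and all internal variables are new, and $p_0$ and $p'$ have domain $T$. We call the three displayed variables of a gate its *terminals*. Exactly one terminal of each gate is an unknown.

Taking the layers in reverse order, the membership rules remove $\bot$ from every unknown, by condition 1. So this CSP is refuted. It has $O(NL)=O(h^72^h)$ variables.

**Lemma 6.4.** The rank of this CSP is $\Omega(2^h/h^{10})$.

*Proof.* Delayer maintains a set $U$, initially empty, of unknowns whose equations are *open*. She sometimes *requests* an unknown. She then adds it to $U$, and keeps adding, one at a time, unknowns that are crowded by $U$ at a light node, until there are none outside $U$. We follow the game through her first $q:=\lfloor2^{h-1}/(h+3)\rfloor$ requests.

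Apply Lemma 6.3 to each node at the last moment when it is light. All unknowns added because of that node are crowded at that moment. By (2), at most half of $U$ was added because of crowding. Hence $|U|\le2q$.

*Opening equations.* Call an unknown *fresh* if it differs from $v_*$ and occurs in no equation opened so far.

Consider the batch of unknowns added after one request. Every non-empty subset of the batch has a member that it does not crowd at any node light for it. Repeatedly placing such a member last gives an order in which to open the equations. No member of the batch is crowded by the old $U$ at a light node either. So when $E_v$ is opened, $\Gamma_b(v)$ has at least $\Delta/2$ fresh elements for each $b$ that is read by $v$ and is light for the new $U$.

Delayer now declares each fresh unknown of $E_v$ to be a *zero* or a *coin*.

- If $E_v$ contains neither a coin nor $v_*$, all its fresh unknowns become zeros.
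- Otherwise let $b$ be the first node read by $v$ that is light for the new $U$. The fresh elements of $\Gamma_b(v)$ become coins and form the *purse* of $v$. The other fresh unknowns become zeros.

To see that $b$ exists, call a node *covered* if its layer meets $U$ or if it lies in the subtree of a heavy node. By (2), at most $(h+3)|U|\le2^h$ nodes are covered, so not all are. We maintain the invariant that all nodes preceding a layer with a coin are covered.

In the second case above, let $v\in\Lambda_a$. Either $v=v_*$ and $a$ is the root, or there is a coin in $\Lambda_a$ or in a later layer. So all nodes up to and including $a$ are covered. The subtrees of the nodes read by $v$ partition the remaining nodes. Hence one of the nodes read is light, and everything before the first such node is covered. This also preserves the invariant.

Let $\Sigma_0$ be the linear system that consists of the open equations, the equation $v_*=1$, and $u=0$ for each zero $u$. An open equation without a purse contains only zeros. Solving the equations in the order of opening therefore shows the following.

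(I) Solutions of $\Sigma_0$ extend when further equations are opened. Any set of coins that includes no whole purse can be given arbitrary values in a solution of $\Sigma_0$.

*The strategy.* Delayer will also *freeze* some gates, by fixing the values of all their variables. Let $\Omega$ be the set of assignments to the gates of the open equations such that

- these gates are satisfied and the frozen values are respected,
- the statuses of the unknowns satisfy $\Sigma_0$,
- the status of each $p_j$ is the corresponding partial sum.

Let $\Sigma$ be $\Sigma_0$ together with the three linear equations that fix the statuses of the terminals of each frozen gate. Lemma 6.1 gives the following.

(II) Every solution of $\Sigma$ comes from a member of $\Omega$. In that member, the terminals of status $0$ outside frozen gates can be given any values in $T$, and each unfrozen gate can be given any solution that agrees with its terminals.

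Suppose that Prover asks about a variable $w$ with a non-singleton domain. Delayer selects a gate $g$ containing $w$, and requests the unknown whose equation $g$ represents, unless that equation is open. If all members of $\Omega$ agree on $w$, she picks their common value. Otherwise she offers two values that occur in $\Omega$. After Prover's choice she freezes $g$ according to a member of $\Omega$ with the chosen value.

By (I) and (II), $\Omega$ stays non-empty. All its members agree with her answers, so no constraint of an open equation is violated. In any other gate, only the unknown can have been fixed during the game, and each of its values extends to a solution of $G$. So the game does not end before the $q$-th request has been answered. Let $t$ be her score at that time. It equals the number of frozen gates.

*Counting the points.* Call an open equation $E_v$ *spoiled* if

- $v=v_*$, or
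- it contains the unknown of a frozen gate, or
- some non-empty set of its coins includes no whole purse and has a constant sum on the solutions of $\Sigma$.

A spoiled equation stays spoiled. There are at most $1+tL$ equations of the first two kinds.

Say that two equations conflict if some purse meets both. An equation conflicts with at most $L^3$ equations, itself included. Take pairwise non-conflicting equations of the third kind. Their witnessing sets are disjoint, and their union includes no whole purse. By (I), the corresponding sums are independent on the solutions of $\Sigma_0$. They are constant on the solutions of $\Sigma$, which form a non-empty affine subspace of codimension at most $3t$. So there are at most $3t$ such sums. Altogether at most $1+tL+3tL^3$ equations are spoiled.

We claim that a request for $v$ scores a point unless $E_v$ is spoiled once the batch has been opened. Suppose that $E_v$ is not spoiled. Then no terminal of the selected gate $g$ lies in a frozen gate.

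The status of a terminal of $g$ is the sum of some unknowns of $E_v$, and also the sum of the remaining ones. One of these two sets does not include the purse of $v$. Neither includes any other purse, since no unknown is crowded by $\{v\}$. Dropping the zeros, we see that the status is either an empty sum or non-constant on the solutions of $\Sigma$.

The possible status triples of $g$ thus form a non-empty affine subspace of $\{000,011,101,110\}$ in which no coordinate is identically $1$. Such a subspace contains $000$. By (II), every solution of $G$ with terminals in $T$ occurs on $g$ in some member of $\Omega$. By condition 3, $w$ takes two values in $\Omega$, and Delayer scores.

Consequently $q\le t+1+tL+3tL^3$. Since $L=O(h^3)$, we obtain $t=\Omega(2^h/h^{10})$. □

*Proof of Theorem 3.3(ii).* Take the largest $h$ for which the above CSP has at most $n$ variables. Its rank is $\Omega(n/\log^{17}n)$. Now apply Lemmas 2.4 and 2.2. □

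## 7 Applications

### 7.1 Constraints with an Opaque Gate

**Three valued logic.** Example 3.2 deals with equivalence. For conjunction, which is the minimum in the ordering $\mathsf f<\mathsf u<\mathsf t$, take $T=\{\mathsf u,\mathsf t\}$ and $\bot=\mathsf f$. The constraints
$$x\wedge y=p,\qquad p\wedge w=p',\qquad z\wedge w'=p',$$
with $D_w=D_{w'}=T$, form an opaque gate. For condition 2 choose $w=w'=\mathsf u$. For condition 3 use the constant solutions $\mathsf u$ and $\mathsf t$.

**Propagating signs.** Take $T=\{\mathrm{neg},\mathrm{pos}\}$ and $\bot=\mathrm{zero}$. The constraints $x\times y=p$ and $p\times w=z$, with $D_w=T$, form an opaque gate.

So each of the constraints `equiv`, `and3` and `msign` of [3] has a nearly exponential price on its own. For `and3`, this is the difference between using its 16 equality rules and its 18 membership rules.

### 7.2 Constraints without an Opaque Gate

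An opaque gate needs at least three values. For exactly three, the following observation is useful.

**Note 7.1.** Let $d=3$ and let $G$ be an opaque gate. Let $V_u$ be the set of values that $u$ takes in the solutions with $x,y\in T$. Then there are variables $x=u_0,\dots,u_r=z$ such that

- each $V_{u_j}$ misses exactly one value,
- for $j\ge1$, some constraint contains $u_{j-1}$ and $u_j$, and none of its tuples combines the missing value of $u_j$ with values from the sets $V$ of its other variables.

*Proof.* Take a solution $\sigma$ with $x=z=\bot$ and $y\in T$. Restrict $x,y$ to $T$ and apply the membership rules. This yields the domains $V_u$, so $\sigma(z)$ is removed.

Whenever a rule removes $\sigma(u)$, another variable of its constraint has lost its $\sigma$-value earlier. Tracing these removals back from $z$, we arrive at $x$. Each variable met has a non-singleton domain in $G$, so it keeps two values by condition 3. □

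**Addition modulo 3.** The constraint $a+b=c$ modulo 3 has no opaque gate. Indeed, the sum or difference of two sets of size two is all of $\mathbb Z_3$. So in each constraint given by Note 7.1 the third variable has $|V|=1$. Then $x$ determines $z$ in the solutions with $x,y\in T$, contrary to condition 2.

**A superpolynomial price.** Our last example shows that the bound in Theorem 3.3(i) cannot be replaced by a polynomial.

**Theorem 7.2.** Let $\mathcal{BASE}$ consist of the following constraint on $\{0,1,2\}$:
$$R(a,b,c):\quad a=0\ \vee\ b=0\ \vee\ c\ge\max(a,b).$$
It has no opaque gate, yet $\mathrm{price}(n)\ge n^{\Omega(\log n/\log\log n)}$.

*Proof.* Suppose that there is an opaque gate, and consider a constraint $R(a,b,c)$ given by Note 7.1.

*Case 1.* $u_j=c$. Then $0\notin V_a\cup V_b$. So $u_{j-1}$ and $u_j$ both miss $0$, and $u_{j-1}=2$ forces $u_j=2$.

*Case 2.* $u_j=a$ (the case $u_j=b$ is symmetric). The value $0$ is always supported, and $1$ is supported if $2$ is. So $u_j$ misses $2$, which requires $0\notin V_b$ and $2\notin V_c$. Either $u_{j-1}=b$ and it misses $0$, or $u_{j-1}=c$ and it misses $2$. In the latter situation $u_{j-1}=0$ forces $u_j=0$.

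Along the sequence, the missing value can thus change only from $0$ to $2$. Since $x$ and $z$ miss the same value, it never changes. Hence, in the solutions with $x,y\in T$, some value of $x$ determines $z$. This contradicts condition 2.

For the lower bound, let $m\ge4$ and $r:=\lceil\log m\rceil+1$. We define CSP's $\mathcal H_k$, each with an *output* variable. Domains not mentioned are $\{0,1,2\}$.

- $\mathcal H_0$ is $R(a,b,c)$ with $D_a=D_b=\{1,2\}$ and output $c$.
- $\mathcal H_{k+1}$ consists of $r$ copies of $\mathcal H_k$, with outputs $o_0,\dots,o_{r-1}$, and the chain of constraints $R(p_{i-1},o_{i\bmod r},p_i)$ for $i\in[1..mr]$. Here $D_{p_0}=\{1,2\}$, and the output is $p_{mr}$.

The constant assignments $1$ and $2$ are solutions of $\mathcal H_k$. Fixing the output to $0$ gives a refuted CSP. Let $t_k$ be its $\mathrm{size}_0$. We show that $t_{k+1}\ge(m/3)t_k$.

Take a smallest tree for level $k+1$. Let *block* $j$ consist of the $p_i$ with $(j-1)r<i<jr$. Choose $j\in[1..m]$, and a constant in $\{1,2\}$ for each copy, uniformly and independently. Walk down the tree, giving the value $2$ to the chain variables before block $j$, the value $0$ to those after it, and the chosen constant to the variables of each copy. Stop just before a variable of block $j$ is labeled, or just before the last untouched copy is touched. No constraint is violated during the walk, so it does stop in this way.

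Select an untouched copy $l$ and set $o_l=0$. Complete the assignment outside this copy, letting the chain change from $2$ to $0$ where it reads $o_l$ between $p_{(j-1)r}$ and $p_{jr}$. All constraints outside copy $l$ are then satisfied. So at least $t_k$ leaves below the stopping point agree with this assignment, and they violate only constraints of copy $l$.

Now fix a leaf, which determines $l$, and bound the probability that it is counted.

If the walk stopped for the second reason, the leaf determines the constants of the other $r-1$ copies. This has probability at most $2^{1-r}\le1/m$.

If it stopped for the first reason, the branch to the leaf labels a variable of block $j$. Then $j$ is the last block with a variable labeled $2$, or the first block with a variable labeled $0$. This has probability at most $2/m$.

Hence $t_k\le(3/m)\,t_{k+1}$, as claimed. The CSP $\mathcal H_k$ has $O(mr^k)$ variables. For $k:=\lfloor\log m/\log r\rfloor$ this is $O(m^2)$, while $t_k\ge(m/3)^k$. Lemma 2.2 completes the proof. □

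## 8 Related Work

### 8.1 Propagation and Search

Apt and Monfroy [3] proved that rule consistency and arc consistency agree on domains of size at most two, and gave a three-valued example in which they differ. Bessiere, Petit and Zanuttini [8] studied the analogous question of when bound consistency agrees with arc consistency. These results compare the pruning at a single node.

Kondrak and van Beek [15] and Chen and van Beek [9] compared the search trees of backtracking algorithms. Mitchell [16] and Hwang and Mitchell [13] separated such algorithms by means of resolution. Berkholz and Verbitsky [7] bounded the length and depth of arc consistency refutations. These works do not classify sets of constraints.

### 8.2 Proof Complexity

The closest earlier lower bound is due to Ben-Sasson, Impagliazzo and Wigderson [6]. They showed that certain pebbling formulas need tree-like resolution refutations of size $2^{\Omega(n/\log n)}$. Reading each pair of their Boolean variables as one variable yields a particular $\mathcal{BASE}$ with a nearly exponential price, and with a better exponent than our general one. Jaser and Torán [14] recently characterized the game value of these formulas up to a constant factor.

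Theorem 3.3 identifies all sets of constraints with a nearly exponential price, including those that offer only parity gates, and shows that all others have price $2^{n^{o(1)}}$. We know of no earlier classification of this kind.

Atserias and Ochremiak [4] classified constraint languages by the size of their general resolution refutations, where the dividing line is bounded width. Our dividing line is different. Three valued conjunction is solved by arc consistency and has a high price. Addition modulo 3 with arbitrary domains expresses 1-in-3 satisfiability and has a low price.

### 8.3 Techniques

Lemma 4.3 is in the spirit of the conditioning arguments used to remove global correlations, as in [5]. The analysis of components resembles the ambiguity criteria for finite automata of Weber and Seidl [20]. The use of expanders at many scales goes back to [12, 17], and the closure procedure in Lemma 6.4 adapts an idea from [1, 2].

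## 9 Conclusions

For a fixed finite set of finite constraints, replacing membership rules by equality rules enlarges the best search tree, in the worst case, by a factor that is either $2^{n^{o(1)}}$ or $2^{n^{1-o(1)}}$. Which case holds can be decided from the tables, before any rules are generated.

The result concerns optimal trees. The lower bound therefore applies to every labeling heuristic, but our proof of the upper bound does not supply an efficient one. We also do not know whether the price is always quasi-polynomial in the absence of an opaque gate, or whether the factor $\log^{17}n$ can always be replaced by $\log n$.

## References

[1] M. Alekhnovich, E. A. Hirsch and D. Itsykson. Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. *J. Automated Reasoning* 35, 2005.

[2] M. Alekhnovich and A. A. Razborov. Lower bounds for polynomial calculus: non-binomial case. *FOCS*, 2001.

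[3] K. R. Apt and E. Monfroy. Constraint programming viewed as rule-based programming. *Theory and Practice of Logic Programming* 1(6):713–750, 2001.

[4] A. Atserias and J. Ochremiak. Proof complexity meets algebra. arXiv:1711.07320.

[5] B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[6] E. Ben-Sasson, R. Impagliazzo and A. Wigderson. Near optimal separation of tree-like and general resolution. *Combinatorica* 24, 2004.

[7] C. Berkholz and O. Verbitsky. On the speed of constraint propagation and the time complexity of arc consistency testing. arXiv:1303.7077.

[8] C. Bessiere, T. Petit and B. Zanuttini. Making bound consistency as effective as arc consistency. *IJCAI*, 2009.

[9] X. Chen and P. van Beek. Conflict-directed backjumping revisited. *J. Artificial Intelligence Research* 14, 2001.

[10] J. Doner. Tree acceptors and some of their applications. *J. Computer and System Sciences* 4, 1970.

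[11] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation* 82, 1989.

[12] P. Erdős, R. L. Graham and E. Szemerédi. On sparse graphs with dense long paths. *Computers & Mathematics with Applications* 1, 1975.

[13] J. Hwang and D. G. Mitchell. 2-way vs. d-way branching for CSP. *CP*, 2005.

[14] L.-M. Jaser and J. Torán. The blue pebbling cost and the space in tree-like and negative Resolution. arXiv:2608.06443, 2026.

[15] G. Kondrak and P. van Beek. A theoretical evaluation of selected backtracking algorithms. *Artificial Intelligence* 89, 1997.

[16] D. G. Mitchell. Resolution and constraint satisfaction. *CP*, 2003.

[17] W. J. Paul, R. E. Tarjan and J. R. Celoni. Space bounds for a game on graphs. *Mathematical Systems Theory* 10, 1977.

[18] P. Pudlák and R. Impagliazzo. A lower bound for DLL algorithms for k-SAT. *SODA*, 2000.

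[19] J. W. Thatcher and J. B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Mathematical Systems Theory* 2, 1968.

[20] A. Weber and H. Seidl. On the degree of ambiguity of finite automata. *Theoretical Computer Science* 88, 1991.
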